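# Infinitely many solutions of a quasi-variational inequality: three-dimensional contact with arbitrarily small Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the static Signorini problem with Coulomb friction for a three-dimensional homogeneous isotropic polyhedral body which rests on a rigid plane and is clamped away from it. We prove that no positive bound on the friction coefficient $F$ guarantees uniqueness. There is $F_0>0$ such that, for each $F\in(0,F_0]$, some $C^\infty$ body force gives infinitely many weak solutions. Any prescribed finite number of solutions can be exceeded with a smooth surface traction alone, and this persists under small perturbations of the data. If $r>6/5$ is close enough to $6/5$, a Baire-generic body force in $L^r$ gives infinitely many solutions for all $F\in(0,F_0]$ at once. For these smooth or generic body forces, the number of solutions of the linear finite element problem with nodal contact conditions tends to infinity with the number of mesh levels. Hence, for this problem, a multigrid convergence theory which implies uniqueness must bound the number of levels, even for one fixed load.

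## 1. Introduction

The multigrid methods of Badea [2] for quasi-variational inequalities converge globally when the term depending on the unknown solution is a contraction with a small constant. Their convergence condition limits the number of mesh levels. The basic mechanical example of a quasi-variational inequality, treated with Schwarz methods by Badea and Krause [3], is contact with Coulomb friction. Here the number of levels already enters the question of uniqueness. The classical uniqueness condition for the finite element problem bounds the friction coefficient by a quantity which tends to zero with the mesh size (Haslinger [11]), and the usual fixed point iteration slows down under refinement [9]. One may ask whether, for a fixed body, a fixed load and a small fixed coefficient, this restriction is only a defect of the proofs.

The answer depends on the continuous problem, formulated by Duvaut and Lions [7]. Existence for small coefficients goes back to Nečas, Jarušek and Haslinger [16]; see also the book [8] and, for the plane case, Ballard and Iurlano [5]. Multiple solutions have been found by Hild [13] for large coefficients, and wedged states above a critical coefficient depending on the geometry have been studied in [12]. Renard [17] proved uniqueness when one solution has a slip direction whose multiplier norm is small compared with $1/F$. Uniqueness for arbitrarily small coefficients in a given body is recorded as open in [4]. We know of no earlier counterexample in that regime for the continuous static problem.

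In this paper we answer the question negatively in three dimensions, for every homogeneous isotropic Lipschitz polyhedron with a flat contact zone separated from its clamped part. For each small coefficient, one smooth body force gives infinitely many solutions. Finite multiplicities are stable, and they can be produced without body forces. In $L^r$, with $r$ slightly larger than $6/5$, a generic body force gives infinitely many solutions for all small coefficients simultaneously. The multiplicities are inherited by all sufficiently fine meshes of a quasi-uniform family. The precise statement is Theorem 4.1.

The mechanism is the following. Suppose that the slip direction on a small patch oscillates rapidly. An additional mean slip then creates a large ripple in the contact pressure. If the sense of the slip alternates in phase with this ripple, friction turns the ripple into a mean force which favors the additional slip. The patch has a negative effective stiffness, however small $F$ is. We use this to construct a smooth solution of index $-1$, and degree theory supplies further solutions. The proof uses the inequality behind Renard's criterion [17], a positivity argument of Murat [14], and the oscillating test functions of Murat and Tartar [15].

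Section 2 states the problem and proves a general multiplicity theorem under an assumption on a linearized operator in the half-space. In Section 3, we verify this assumption for all small friction coefficients. Section 4 constructs the loads and draws the consequences for multigrid methods.

## 2. General multiplicity results

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz polyhedron. Its boundary is divided into finite unions of polygons $\Gamma_C,\Gamma_D,\Gamma_N$. The parts $\Gamma_C$ and $\Gamma_D$ are nonempty and relatively open, and their closures are disjoint. We assume that $\Gamma_C\subset\{x_3=0\}$ and that $\Omega$ coincides with $\mathbb R^3_+=\{x_3>0\}$ near each point of $\Gamma_C$. The Lamé constants are $\mu=1$ and $\lambda>-2/3$, and
$$a(u,v)=\int \lambda\operatorname{div}u\operatorname{div}v+2\varepsilon(u):\varepsilon(v).$$
We write $u=(u_T,u_3)$, $\|u\|=\|\nabla u\|_{L^2}$, $\langle\mathcal Au,v\rangle=a(u,v)$, and
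$$V=\{v\in H^1(\Omega)^3: v=0\text{ on }\Gamma_D\},\qquad K=\{v\in V: v_3\ge0\text{ on }\Gamma_C\}.$$
For $f\in V'$ and $F>0$, the contact problem is the quasi-variational inequality
$$u\in K:\quad a(u,v-u)+F\langle p,|v_T|-|u_T|\rangle\ge\langle f,v-u\rangle\quad\text{for any }v\in K,\tag{1}$$
where $\langle p,\phi\rangle=a(u,\phi e_3)-\langle f,\phi e_3\rangle$ is the contact pressure. Varying the normal and tangential components separately, we see that $u\in K$ solves (1) if and only if
$$a(u,\phi)=\langle f,\phi\rangle+\langle p,\phi_3\rangle+\langle q,\phi_T\rangle\quad\text{for any }\phi\in V,\tag{2}$$
$$p\ge0,\quad \langle p,u_3\rangle=0,\quad |\langle q,\phi_T\rangle|\le F\langle p,|\phi_T|\rangle,\quad \langle q,u_T\rangle=-F\langle p,|u_T|\rangle.\tag{3}$$
Here $p\ge0$ means that $\langle p,\phi\rangle\ge0$ whenever $\phi\ge0$ a.e. on $\Gamma_C$. Thus $p$ and $q$ act only on traces on $\Gamma_C$. For a Lipschitz function $\omega\ge0$, applying (3) to $\omega u$ and $(\max\omega-\omega)u$ gives
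$$\langle p,\omega u_3\rangle=0,\qquad\langle q,\omega u_T\rangle=-F\langle p,\omega|u_T|\rangle.\tag{4}$$
We call a load *admissible* if $\langle f,\phi\rangle=\int_\Omega Y:\nabla\phi$ with $Y\in L^{2+\delta}$ for some $\delta>0$. By the Sobolev and Hahn–Banach theorems, body forces in $L^r(\Omega)^3$, $r>6/5$, and surface forces in $L^2(\partial\Omega)^3$ are admissible.

We fix a shape regular, quasi-uniform family of tetrahedral meshes, indexed by the level $J$, which resolve $\Gamma_C$ and $\Gamma_D$ and have sizes $h=h_J\to0$. Let $V_h\subset V$ be the linear finite element space, $I_h$ the nodal interpolation, and $\mathcal N_h$ the set of nodes in $\overline{\Gamma_C}$. The discrete problem is to find $u_h\in V_h\cap K$ and nodal forces $p_x\ge0$, $q_x$ such that
$$\begin{gathered}a(u_h,\phi)=\langle f,\phi\rangle+\sum_{x\in\mathcal N_h}\big(p_x\phi_3(x)+q_x\cdot\phi_T(x)\big)\quad\text{for any }\phi\in V_h,\\ p_xu_{h,3}(x)=0,\qquad |q_x|\le Fp_x,\qquad q_x\cdot u_{h,T}(x)=-Fp_x|u_{h,T}(x)|.\end{gathered}\tag{5}$$
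We shall use several times the inequality
$$a(y,\zeta^2y)\ge a(\zeta y,\zeta y)-C\int|y|^2|\nabla\zeta|^2,\tag{6}$$
valid for Lipschitz $\zeta$. It holds because $\zeta\varepsilon(y)=\varepsilon(\zeta y)-S$ and $\varepsilon(\zeta^2y)=\zeta(\varepsilon(\zeta y)+S)$, with $S=\operatorname{sym}(y\otimes\nabla\zeta)$.

**Proposition 1.** *There is $F_1>0$, depending only on the body and the mesh family, with the following property. Let $0<F\le F_1$ and let $u_h$, $h\to0$, solve (5) with loads $f_h$ given by $Y_h\to Y$ in $L^{2+\delta}$. Then a subsequence converges in $V$ to a solution of (1) with the load given by $Y$.*

*Proof of Proposition 1. Step 1.* We prove that $G=|\nabla u_h|$ is bounded in $L^t$ for some $t>2$. All integrands are extended by zero outside $\Omega$. Taking $\phi=u_h$ in (5) bounds $\|u_h\|$.

Let $B_\varrho$ be a small ball centered in $\overline\Omega$, with $\varrho\ge2h$. Let $\zeta$ be a standard cutoff, equal to $1$ on $B_\varrho$ and supported in $B_{3\varrho/2}$. If $B_{2\varrho}$ meets $\overline{\Gamma_D}$, put $c=0$. Otherwise let $c$ be the mean of $u_h$ on $\Omega\cap B_{2\varrho}$, with $c_3$ replaced by $\max(c_3,0)$ if the ball meets $\overline{\Gamma_C}$. With $y=u_h-c$, the Sobolev–Poincaré inequality gives
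$$Z:=\varrho^{-1}\|y\|_{L^2(B_{2\varrho})}\le C\varrho^{-1/2}\|G\|_{L^{3/2}(B_{\Lambda\varrho})},$$
where $\Lambda$ depends on the body. When $c_3$ has been replaced, we use here that $u_{h,3}\ge0$ on a part of $\partial\Omega\cap B_{3\varrho}$ of area comparable to $\varrho^2$.

Put $E=\|G\|_{L^2(B_{2\varrho})}$ and $H=\|Y_h\|_{L^2(B_{2\varrho})}$, and test (5) with $I_h(\zeta^2y)$. The normal reaction contributes $-c_3\sum p_x\zeta(x)^2\le0$. The tangential reaction contributes at most $F\sum p_x\psi(x)$, where $\psi=I_h(\zeta^2|y_T|)$. Testing with $\psi e_3$ bounds this by $CF(E+H)(E+Z)$. Moreover, $\|I_h(\zeta^2y)-\zeta^2y\|\le C(h/\varrho)(E+Z)$. By (6) and Korn's inequality,
$$\int_{B_\varrho}G^2\le C(F+h/\varrho)E(E+Z)+CH(E+Z)+CZ^2.$$
Consequently, for any $\theta>0$, if $F$ and $h/\varrho$ are small enough, then
$$(G^2)_{B_\varrho}\le\theta\,(G^2)_{B_{\Lambda\varrho}}+C_\theta\,(G^{3/2})_{B_{\Lambda\varrho}}^{4/3}+C_\theta\,(|Y_h|^2)_{B_{\Lambda\varrho}},\tag{7}$$
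where subscripts denote means. For the remaining radii $\varrho\le Ch$, (7) holds because $G$ is piecewise constant. Balls centered outside $\overline\Omega$ are covered by enlarging $\Lambda$.

Gehring's lemma, in the form of [10, Ch. V, Prop. 1.1], states that (7) for all small balls, with $\theta$ below a constant depending on $\Lambda$, implies $\|G\|_{L^t}\le C(\|G\|_{L^2}+\|Y_h\|_{L^{2+\delta}})$ for some $t>2$. This proves the claim.

*Step 2.* We pass to the limit. Let $u_h\rightharpoonup u\in K$, and define $p,q$ by (2). Let $P_h,Q_h$ be the nodal reactions, viewed as functionals on finite element functions. The total mass of $P_h$ is bounded, since $\overline{\Gamma_C}\cap\overline{\Gamma_D}=\emptyset$. Following [14], we claim that
$$\psi_h\in V_h,\quad\psi_h\rightharpoonup0\quad\Longrightarrow\quad P_h(I_h|\psi_h|)\to0.\tag{8}$$
Indeed, for $\tau>0$ we have $P_h(I_h|\psi_h|)\le C\tau+P_h(I_h(|\psi_h|-\tau)^+)$. The last argument is bounded in $H^1$. It is supported in a union $\Omega_h$ of elements with $|\Omega_h|\le C\tau^{-2}\|\psi_h\|_{L^2}^2\to0$. By (5), its contribution is at most $C\|G+|Y_h|\|_{L^2(\Omega_h)}$, which tends to zero by Step 1.

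Subtracting strongly convergent approximations and using (8), we get $P_h(\phi_{h,3})\to\langle p,\phi_3\rangle$ and $Q_h(\phi_{h,T})\to\langle q,\phi_T\rangle$ whenever $\phi_h\rightharpoonup\phi$. Also $I_h|\phi_{h,T}|\rightharpoonup|\phi_T|$, and similarly for scalar functions. Finally, a function vanishing on $\Gamma_C\cup\Gamma_D$ is a limit of finite element functions with the same property, so $p$ annihilates it. All the conditions (3) follow. Since $a(u_h,u_h)\to a(u,u)$, the convergence is strong. ∎

We now introduce the linearized problem. We denote by $D_\varrho$ the disc of radius $\varrho$ in $\{x_3=0\}$ centered at the origin, and write $D=D_1$, $Q=D_{1/2}$,$$\kappa=\frac{\lambda+1}{\lambda+3}\in(0,1),\qquad b=1-\kappa .$$
The finite energy solution of the Lamé system in $\mathbb R^3_+$ with boundary values $(v,0)$ is $w=H+x_3\nabla\psi$. Here $H$ is the harmonic extension of $(v,0)$, and $\psi$ is harmonic with $\partial_3\psi=-\kappa\operatorname{div}H$. Computing its traction gives
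$$a(w,\phi)=\langle Av,\phi_T\rangle+b\langle\operatorname{div}v,\phi_3\rangle,\qquad A(\xi)=|\xi|I+\kappa\frac{\xi\xi^T}{|\xi|},\tag{9}$$
where $A$ is the Fourier multiplier with the indicated symbol.

Fix $k_0\in C^\infty(D)$ such that $k_0\ge1$, $k_0=1$ on $D_{3/4}$, and the extension of $1/k_0$ by zero is smooth. Let $\widetilde H$ be the space of functions in $H^{1/2}(\mathbb R^2)$ which vanish outside $D$, and let
$$X=\Big\{v\in\widetilde H^2:\ \int_Dk_0v_2^2<\infty\Big\}$$
with its natural Hilbert norm. The usual cutoffs $\eta_n$ at distance $1/n$ from $\partial D$ are uniformly bounded multipliers on $L^2(D)$ and $H_0^1(D)$. By interpolation and density, they converge strongly to the identity on $\widetilde H$. Hence $C_c^\infty(D)^2$ is dense in $X$.

For a bounded Lipschitz field $s$, the difference formula for the $H^{1/2}$ seminorm gives
$$|s\cdot v|_{1/2}\le\|s\|_\infty|v|_{1/2}+C_s\|v\|_{L^2}.\tag{10}$$
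Let $0<F_*\le1/2$ and $k>0$. Let $s$ be a smooth unit vector field equal to $e_1$ outside $Q$, and write $P_s=I-ss^T$. We define $L_s:X\to X'$ by
$$L_sv=Av+kk_0P_sv+F_*b\,s\operatorname{div}v.\tag{11}$$
By (10), $\langle L_sv,v\rangle\ge c\|v\|_X^2-C\|v\|_{L^2}^2$, so $L_s$ is the sum of a coercive and a compact operator.

An invertible operator $L$ of this type has a *sign*. It is the Leray–Schauder index of $L_0^{-1}L$, where $L_0$ is coercive and $L-L_0$ is compact. We recall that the index of an invertible $I+C$, with $C$ compact, is $(-1)^\nu$, where $\nu$ counts the real eigenvalues of $C$ below $-1$ with algebraic multiplicity [6]. The possible $L_0$ form a convex set, so the sign is well defined. It is constant along continuous paths of such operators.

**Assumption 1.** *There exist $k$ and $s$ as above such that $L_s$ is invertible and has sign $-1$.*

Under this assumption, we build a smooth solution whose linearization is $L_s$. Choose $\bar s\in C_c^\infty(D_{3/2})^2$ with $\bar s=s$ on $\overline D$ and $|\bar s|<1$ outside $\overline D$. For a large $\ell_0$, choose $p_*\in C_c^\infty(D_{\ell_0-1})$ with $p_*\ge0$ and $p_*=1$ on $D_{\ell_0/2}$. Let $U$ be a smooth field on $\overline{\mathbb R^3_+}$, supported in $B_{\ell_0}$, with boundary traction $(-F_*\bar s,p_*)$ and boundary values
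$$U_3=0,\qquad U_T=\frac{F_*}{kk_0}\,s\ \text{ in }D,\qquad U_T=0\ \text{ outside }D.$$
Such a field exists because these data only prescribe $U$ and $\partial_3U$ on the plane. It satisfies the contact conditions with coefficient $F_*$ and body force $\Phi=-\operatorname{div}\sigma(U)$.

Given $N_0$, compactness provides a map $\Pi:L^2(D_2)^2\to\mathbb R^N$, consisting of finitely many scaled coefficients in an orthonormal basis, such that
$$N_0\|v\|_{L^2(D_2)}^2\le\|v\|_{H^{1/2}(D_2)}^2+|\Pi v|^2.\tag{12}$$
We take $N_0$ large, depending on $k$ and $\bar s$, so that $L_s+\Pi^*\Pi$ is coercive on $X$ and Step 1 of the next proof applies. For a displacement $w$, we write $\Pi w=\Pi w_T$. Since $(L_s+\Pi^*\Pi)^{-1}L_s=I-(L_s+\Pi^*\Pi)^{-1}\Pi^*\Pi$, Assumption 1 gives
$$\det(I-T)<0,\qquad T:=\Pi(L_s+\Pi^*\Pi)^{-1}\Pi^*.\tag{13}$$

Finally, for $\ell\ge\ell_0$ and $0<\gamma<1/2$, we introduce the weight
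$$m(x)=\min\{1,\ 4(|x|^{-\gamma}-\ell^{-\gamma})^+\}.$$
It equals $1$ on $B_3$ if $\ell_0$ is large, and $|\nabla m|\le\gamma(m+4\ell^{-\gamma})/|x|$. By (6) and the inequalities of Korn and Hardy in the half-space, we can fix $\gamma$ and $c_1>0$, depending only on $\lambda$, such that
$$a(w,m^2w)\ge c_1\|mw\|^2-C\ell^{-2\gamma}\big\|w/|x|\big\|^2_{L^2(B_\ell^+)}.\tag{14}$$

Consider a body which coincides with $\mathbb R^3_+$ near $\overline{B_\ell}$, with $D_\ell$ in its contact zone. Let $u$ satisfy (2), (3) with coefficient $F$, and put $w=u-U$. Suppose that, on fields vanishing outside $B_\ell$, the load is
$$\Phi+g-\Pi^*(\Pi w-z),\qquad z\in\mathbb R^N.$$
We measure the perturbation by
$$\epsilon=\sup_{\|\phi\|\le1}\langle g,m\phi\rangle+|F-F_*|+\ell^{-\gamma}\big\|w/|x|\big\|_{L^2(B_\ell^+)},$$
the supremum being over compactly supported $\phi\in H^1(\mathbb R^3_+)^3$.

**Proposition 2.** *We can decrease $F_1\le 1/2$, independently of $k$ and $s$, so that the following holds. Let $F,F_*\le F_1$ and let Assumption 1 be satisfied. There exist $\ell_0$, $C$ and $0<\rho,\eta<1<M$ such that, for every $\ell\ge\ell_0$ and every $u$ as above,*

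*(a) $\|mw\|^2+|\Pi w|^2+|\langle p-p_*,\bar s\cdot w_T\rangle|\le C(|z|+\epsilon)^2$;*

*(b) if $0<|z|\le\rho$ and $\epsilon\le\eta|z|$, then $|\Pi w-Tz|<|z-Tz|$;*

*(c) if $|z|=M$ and $\epsilon\le1$, then $|\Pi w|<|z|$.*

*Proof of Proposition 2. Step 1.* We prove (a), with $C$ independent of $\ell_0$. For $\phi$ vanishing outside $B_\ell$,
$$a(w,\phi)+(\Pi w-z)\cdot\Pi\phi=\langle g,\phi\rangle+\langle p-p_*,\phi_3\rangle+\langle q+F_*\bar s,\phi_T\rangle.\tag{15}$$
Take $\phi=m^2w$. By (4), the normal term equals $-\int p_*m^2w_3$, and $w_3=u_3\ge0$ on the plane. Put $j=|u_T|-\bar s\cdot u_T\ge0$. Since $|u_T|-|U_T|=j+\bar s\cdot w_T$, relations (3) and (4) give, as in [17],
$$\langle q+F_*\bar s,m^2w_T\rangle\le-F\langle p,m^2j\rangle-F\langle p-p_*,\bar s\cdot w_T\rangle+(F_*-F)\int\bar s\cdot w_T.\tag{16}$$

Apply (10) to $w_T$ multiplied by a fixed cutoff in $D_2$. With the trace and Hardy inequalities, we find an extension $\psi$ of $\bar s\cdot w_T$, supported in $B_3$, such that
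$$\|\psi\|\le C_0\|mw\|+C_s\|w_T\|_{L^2(D_2)},$$
where $C_0$ is an absolute constant. Equation (15) with $\phi=\psi e_3$ gives
$$|\langle p-p_*,\bar s\cdot w_T\rangle|\le C(\lambda)(\|mw\|+\epsilon)\|\psi\|.$$
Decrease $F_1$ so that $F_1C(\lambda)C_0\le c_1/4$. The terms containing $\|w_T\|_{L^2(D_2)}$ are absorbed by (12) if $N_0$ is large. Then (14)–(16) and Young's inequality give
$$\|mw\|^2+|\Pi w|^2+\int p_*m^2w_3+F\langle p,m^2j\rangle\le C(|z|+\epsilon)^2,\tag{17}$$
and (a) follows.

*Step 2.* We prove (b) by contradiction. Otherwise there are solutions $u_n$ violating its conclusion, with $\ell_0\to\infty$, $t_n=|z_n|\to0$ and $\epsilon_n/t_n\to0$. By (17), we may assume that $z_n/t_n\to z$ and that $w_n/t_n\rightharpoonup w$ in $H^1$ of every half-ball. Hardy's inequality gives $\int_{B_\varrho^+}|w|^2\le C\varrho^{2+2\gamma}$ for $\varrho\ge1$.

By (15), the functionals $(p_n-1)/t_n$ and $(q_n+F_n\bar s)/t_n$ are locally bounded in the dual of $H^1$. They converge weakly to some $\pi$ and $\chi$. In particular, $p_n\to1$ strongly in the local dual norms.

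The third term of (17) shows that $w_3=0$ on the plane. On compact subsets of $\mathbb R^2\setminus\overline D$ we have $j_n\ge c|w_{n,T}|$. Hence $\langle p_n,\zeta|w_{n,T}|/t_n\rangle\to0$ for smooth $\zeta\ge0$ supported there, and $\int\zeta|w_T|=0$. Thus the trace $v=w_T$ belongs to $\widetilde H^2$.

The difference $y$ between $w$ and the finite energy extension of $(v,0)$ solves the Lamé system with zero boundary values. The boundary regularity estimate gives
$$\sup_{B^+_{\varrho/2}}|y|^2\le C\varrho^{-3}\int_{B_\varrho^+}|y|^2\le C\varrho^{2\gamma-1},$$
so $y=0$. From (9) and (15),
$$\pi=b\operatorname{div}v,\qquad\chi=Av+\Pi^*(\Pi v-z).$$

It remains to linearize the friction law. Let $\psi\in C_c^\infty(D)^2$, and let $\zeta\in C_c^\infty(D)$ be nonnegative and equal to $1$ on its support. By (3), for $\tau>0$,
$$\langle q_n,\psi\rangle\ge-F_n\big\langle p_n,(|u_{n,T}+\tau\psi|-|u_{n,T}|)/\tau\big\rangle.$$
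On the support of $\psi$, $|U_T|$ is bounded below. Taylor's formula shows that the quotient differs from
$$s\cdot\psi+\frac{kk_0}{F_*}P_sw_{n,T}\cdot\psi$$
by at most $C\zeta\big(\tau+\min\{|w_{n,T}|,|w_{n,T}|^2\}\big)$. Since $p_n\ge0$, we may insert this bound and let $\tau\to0$.

The functions $t_n^{-1}\min\{|w_{n,T}|,|w_{n,T}|^2\}$ are locally bounded in $H^1$ and tend to zero locally in $L^1$. They therefore tend weakly to zero, while $p_n\to1$ strongly. Dividing by $t_n$, and using both $\psi$ and $-\psi$, we obtain $\chi=-F_*\pi s-kk_0P_sv$. Thus
$$(L_s+\Pi^*\Pi)v=\Pi^*z$$
in the sense of distributions in $D$. Testing with $\eta_nv$ shows that $v\in X$, and then the equation holds in $X'$ by density. So $\Pi v=Tz$, that is, $|\Pi w_n-Tz_n|=o(t_n)$. Since $I-T$ is invertible, this is a contradiction. We now fix $\ell_0,\rho,\eta$.

*Step 3.* We prove (c). Test the equation for $u$ with $m^2u$. The contact terms are nonpositive, so for $\epsilon\le1$, (14) gives
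$$\tfrac12c_1\|mu\|^2+(\Pi w-z)\cdot\Pi u\le C.$$
Put $y=\Pi w=\Pi u-\Pi U$. Since $|\Pi u|\le C\|mu\|$, we get $c|y|^2+(y-z)\cdot y\le C(1+|y|+|z|)$. If $|y|\ge|z|$, then $(y-z)\cdot y\ge0$, so $|y|$ and $|z|$ are bounded by a constant. Any larger $M>1$ satisfies (c). ∎

We next place scaled copies of $U$, called *cells*, in $\Omega$. A cell is given by a point $x_i\in\Gamma_C$, radii $d_i,R_i$ with $\ell_i=d_i/R_i\ge\ell_0$, and an amplitude $a_i>0$. We require the closed balls $\overline{B(x_i,d_i)}$ to be disjoint and to meet $\partial\Omega$ only in $\Gamma_C$. We write
$$u_i(x)=a_iR_i^{-1/2}U\Big(\frac{x-x_i}{R_i}\Big),\qquad f_i=-\operatorname{div}\sigma(u_i),\qquad\Pi_iw=\Pi\big(R_i^{1/2}w(x_i+R_i\,\cdot)\big).$$
The factor $R_i^{-1/2}$ preserves the energy. Let $m_i$ be the weight $m$, with $\ell=\ell_i$, evaluated at $(x-x_i)/R_i$. For $g\in V'$, put $\|g\|_i=\sup_{\|\phi\|\le1}\langle g,m_i\phi\rangle$, with $\phi$ as before. Hardy's inequality gives $\|g\|_i\le C\|g\|_{V'}$.

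**Theorem 2.1.** *Let $F_*\le F_1/2$ satisfy Assumption 1. There is $c_0\in(0,F_*/2)$, independent of $n$ and of the cells, with the following property. Consider $n$ cells such that*
$$\ell_i^{-\gamma}\le c_02^{-i},\qquad a_{i+1}\le a_i/4.\tag{18}$$
*Let $f=\sum_{i\le n}f_i+g+\mathcal Ae$ be an admissible load, where $g\in V'$ and $e\in V$ vanishes on $\Gamma_C$. Assume that*
$$\Delta:=\max_{i\le n}\big(\|g\|_i+\ell_i^{-\gamma}\|g\|_{V'}\big)+a_1|F-F_*|\le c_0a_n/n.\tag{19}$$
*Then problem (1), and problem (5) for all large $J$, have a solution $u$ satisfying*
$$|\Pi_i(u-u_i)|\le\rho a_i/2\quad(i<n),\qquad|\Pi_n(u-u_n)|\ge\rho a_n.\tag{20}$$

**Remark 1.** Suppose the theorem applies, for the same $f$ and $F$, to the first $j$ cells of a list for each $j=1,\dots,n$. The resulting solutions satisfy $|\Pi_j(u^{(j)}-u^{(l)})|\ge\rho a_j/2$ for $j<l$. We thus obtain $n$ distinct solutions, and in the discrete case their distances are bounded below independently of $J$.

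*Proof of Theorem 2.1. Step 1.* We derive a priori estimates for an auxiliary problem. Put $r_i=2^{n-i}\rho a_n$, so that $r_i\le\rho a_i/2$ for $i<n$, and let
$$O=\{z\in(\mathbb R^N)^n:\ |z_i|<r_i\text{ for }i<n,\quad r_n<|z_n|<Ma_n\}.$$
For $z\in\overline O$, consider any solution $u$ of (2), (3) with the load
$$f-\sum_{i\le n}\Pi_i^*(y_i-z_i),\qquad y_i=\Pi_i(u-u_i).\tag{21}$$
Replacing $u$ by $u-e$ changes neither the reactions nor the $y_i$. In this step we may therefore assume that $e=0$. Write $w=u-\sum u_i$ and
$$\epsilon_i=\|g\|_i+a_i|F-F_*|+\ell_i^{-\gamma}\big\|w/|x-x_i|\big\|_{L^2(\Omega)}.$$
By Hardy's inequality, the last norm is at most $C\|w\|$. The contact conditions are invariant under dilations and under multiplication by positive constants. Hence Proposition 2 applies to cell $i$, with $z_i/a_i$ in place of $z$ and with $\epsilon\le\epsilon_i/a_i$.

We test the equation for $w$ with $w$ itself. Inequality (16) holds with weight $1$ and with the sum of the dilated fields $\bar s$, whose supports are disjoint. Estimating each cell by Proposition 2(a), we get
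$$a(w,w)\le\|g\|_{V'}\|w\|+C\sum_{i\le n}(|z_i|+\epsilon_i)^2.$$
We have $\sum\ell_i^{-2\gamma}\le c_0^2$ and $\sum|z_i|^2\le C4^na_n^2$. For small $c_0$, it follows that
$$\|w\|\le C\big(\|g\|_{V'}+2^na_n+\sqrt n\,\Delta\big).$$
In view of (18) and (19),
$$\epsilon_i\le Cc_02^{n-i}a_n+C\sqrt n\,\Delta\le\eta r_i$$
if $c_0$ is small enough. Parts (b) and (c) of Proposition 2 now give
$$|y_i-Tz_i|<|z_i-Tz_i|\ \text{ if }|z_i|=r_i,\qquad|y_n|<|z_n|\ \text{ if }|z_n|=Ma_n.\tag{22}$$

*Step 2.* We transfer (22) to the discrete problem. For $G\in\mathbb R^{\mathcal N_h}$ and $z\in\overline O$, let $u_h(G,z)$ minimize over $V_h\cap K$ the strictly convex functional
$$\tfrac12a(v,v)-\langle f,v\rangle+\sum_{x\in\mathcal N_h}G_x^+|v_T(x)|+\tfrac12\sum_{i\le n}|\Pi_i(v-u_i)-z_i|^2.$$
Comparison with $v=0$ bounds $\|u_h\|$ uniformly in $h,G,z$. The normal nodal forces $p(G,z)$ and the vectors $y_i(G,z)=\Pi_i(u_h-u_i)$ are continuous in $(G,z)$, and bounded for fixed $h$.

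If $G=Fp(G,z)$, then $u_h$ solves (5) with the load (21). For small $h$, all such solutions satisfy (22). Otherwise we could take a sequence of violations with $h\to0$, on the same face of $\partial O$, along which $z$ and $y$ converge. The loads (21) would converge as required in Proposition 1. The limit would be a solution of the continuous auxiliary problem violating (22).

*Step 3.* We compute a Brouwer degree. Let $\mathcal B$ be an open ball centered at the origin which contains the closure of the range of $Fp$. Put $T_i(z_i)=Tz_i$ for $i<n$. Let $T_n$ be a continuous map equal to $Tz_n$ for $|z_n|\le r_n$ and to $0$ for $|z_n|=Ma_n$. By Step 2, the homotopy
$$\Big(G-Fp(G,z),\ \big(z_i-(1-\tau)y_i(G,z)-\tau T_i(z_i)\big)_{i\le n}\Big),\qquad0\le\tau\le1,$$
has no zero on $\partial(\mathcal B\times O)$. At $\tau=1$, the second component is independent of $G$ and does not vanish on $\partial O$. We can then deform the first component linearly to $G$.

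By (13), each factor $i<n$ has degree $-1$. The last factor has degree $1$ on the outer ball and $-1$ on the inner one, hence degree $2$ on the annulus. The total degree is $2(-1)^{n-1}\ne0$.

So there is a zero at $\tau=0$. There $y_i=z_i$, the additional forces in (21) vanish, and $u_h$ solves (5) with the load $f$. Since $z\in O$, it satisfies (20). Proposition 1 then gives a solution of (1) satisfying (20). ∎

## 3. Oscillating slip directions

**Theorem 3.1.** *There is $F_2>0$, depending only on $\lambda$, such that Assumption 1 holds for every $F_*\in(0,F_2]$.*

We shall use an elementary fact on collectively compact operators (see [1]). Let $C_n\to C$ strongly on a Hilbert space, with the images of the unit ball contained in one compact set. If $I+C$ is invertible, then for large $n$, $I+C_n$ is invertible and has the same index. Indeed, unit vectors in the kernels of $I+(1-\tau_n)C+\tau_nC_n$, $\tau_n\in[0,1]$, would have a subsequence converging to a unit vector in the kernel of $I+C$.

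*Proof of Theorem 3.1. Step 1.* We express the sign of $L_s$ as an index in $L^2$, which also makes sense for discontinuous $s$. Write $F=F_*$, and let $L_e$ be the coercive operator (11) with $s\equiv e_1$. For $g\in L^2(D)^2$, the function $v=L_e^{-1}g$ satisfies
$$\|v\|_{H^{1/2}}+k^{1/2}\|v_2\|_{L^2}+\|v\|_{H^1(Q)}\le C\|g\|_{L^2},\tag{23}$$
with $C$ independent of $k$ and of $F\le1/2$. The first two bounds follow from coercivity. For the third, take $\zeta\in C_c^\infty(D_{3/4})$ equal to $1$ on $Q$. Then, in $\mathbb R^2$,
$$(A+ke_2e_2^T+Fb\,e_1\operatorname{div})(\zeta v)=\zeta g+[A,\zeta]v+Fb\,e_1(\nabla\zeta\cdot v).$$
The commutator is bounded on $L^2$ because $A(\xi)$ is Lipschitz. The symbol on the left has Hermitian part at least $|\xi|/2$. This proves (23).

Let $s$ be any measurable unit field equal to $e_1$ outside $Q$. On $L^2(D)^2$ we define
$$S_s=Fb(s-e_1)\operatorname{div}L_e^{-1},\qquad M_s=k(P_s-P_{e_1}),\qquad C_s=L_e^{-1}(I+S_s)^{-1}M_s.$$
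By (23), $\|S_s\|\le1/2$ if $F$ is small, independently of $k$ and $s$. The operator $C_s$ is compact.

Suppose now that $s$ is smooth. The operators $L^\tau=L_e+\tau Fb(s-e_1)\operatorname{div}$, $0\le\tau\le1$, are sums of coercive and compact operators, by (10). Their ranges contain $L^2(D)^2$, which is dense in $X'$, because $I+\tau S_s$ is invertible. Hence they are invertible, and $L^1$ has sign $+1$. Moreover, $L_s=L^1(I+C_s)$ on $X$. Since $C_s$ maps $L^2$ into $X$, its nonzero eigenvalues and their multiplicities are the same in both spaces.

It is therefore enough to find $k$ and a smooth $s$ for which $I+C_s$ is invertible on $L^2(D)^2$ with index $-1$.

*Step 2.* We consider a scalar problem. The operator $A_{11}$, with symbol $|\xi|+\kappa\xi_1^2/|\xi|$, has the quadratic form
$$\langle A_{11}v,v\rangle=\frac1{4\pi}\iint\Big(1-\kappa+3\kappa\frac{y_1^2}{|y|^2}\Big)\frac{(v(x+y)-v(x))^2}{|y|^3}\,dx\,dy.$$
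This follows from Plancherel's theorem in polar coordinates, using $\int_0^{2\pi}|\cos\vartheta|\,d\vartheta=4$ and $\int_0^{2\pi}|\cos\vartheta|\cos2\vartheta\,d\vartheta=4/3$.

The kernel is positive, so replacing a function that changes sign by its modulus strictly decreases the form. Hence the maximizers of $\int_Qv^2/\langle A_{11}v,v\rangle$ on $\widetilde H$ do not change sign. Their eigenspace is one-dimensional, since otherwise it would contain a nonzero function of mean zero. We can thus fix $\alpha>0$, depending only on $\lambda$, such that $I-\alpha A_{11}^{-1}\mathbf 1_Q$ is invertible on $L^2(D)$ with index $-1$. Here the inverse is taken in $\widetilde H$.

The proof of (23) also applies to $A_{11}+Fb\,\partial_1$. By a Neumann series, for small $F$ the equation
$$A_{11}v+Fb\,\partial_1v-Fb\,\mathbf 1_Q\partial_1v=g\quad\text{in }D$$
has a unique solution $v=\mathcal G_Fg$ in $\widetilde H\cap H^1(Q)$, and $\|\mathcal G_F-A_{11}^{-1}\|_{L^2\to L^2}\le CF$. We choose $F_2$ so small that the preceding requirements hold and that $I-\alpha\mathcal G_F\mathbf 1_Q$ is invertible with index $-1$ for all $F\le F_2$.

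*Step 3.* We obtain this scalar problem as a limit. Fix $F\le F_2$ and put
$$t=\frac{\pi(1+\kappa)\alpha}{2Fb}.$$
For $k\to\infty$, define in $Q$
$$\vartheta_k=\frac tk\sin(k^2x_2),\qquad\sigma_k=-\operatorname{sign}\cos(k^2x_2),\qquad s_k=\sigma_k(\cos\vartheta_k,\sin\vartheta_k),$$
and let $s_k=e_1$ outside $Q$. The projection $P_s$ does not depend on the sign of $s$. Hence, uniformly in $Q$,
$$s_k=\sigma_ke_1+O(1/k),\qquad M_{s_k}=-t\sin(k^2x_2)\begin{pmatrix}0&1\\1&0\end{pmatrix}+O(1/k).$$
By (23), the operators $C_{s_k}$ are collectively compact. For $W\in L^2(D)^2$, the function $v^k=C_{s_k}W$ solves
$$L_ev^k+Fb(s_k-e_1)\operatorname{div}v^k=M_{s_k}W.\tag{24}$$
Along a subsequence, $v^k\to(v,0)$ strongly in $L^2$, and weakly in $H^{1/2}$ and in $H^1(Q)$.

Let $\phi\in C_c^\infty(Q)$, let $l\ne0$ be an integer, and write $E=e^{-ilk^2x_2}$. We test (24) with $\phi Ee_2$. Since the symbol of $A$ is Lipschitz,
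$$A(\phi Ee_2)-(1+\kappa)|l|k^2\phi Ee_2$$
is bounded in $L^2$ and tends weakly to zero. Its product with $v^k$ therefore has integral tending to zero. The $H^1(Q)$ bound gives $k\int v_2^k\phi E=O(1/k)$. The term containing the second component of $s_k$ is also $O(1/k)$. Consequently,
$$(1+\kappa)|l|k^2\int v_2^k\phi E=-t\int\sin(k^2x_2)W_1\phi E+o(1).$$
Integration by parts gives $\int\operatorname{div}v^k\,\phi E=ilk^2\int v_2^k\phi E+o(1)$. Thus
$$\int\operatorname{div}v^k\,\phi E\longrightarrow\begin{cases}-\dfrac{t}{2(1+\kappa)}\displaystyle\int W_1\phi,&l=\pm1,\\[2mm]0,&|l|\ge2.\end{cases}\tag{25}$$

The function $-\operatorname{sign}\cos y$ has mean zero, and its first harmonic is $-\frac4\pi\cos y$. We approximate it in $L^2$ by its Fourier sums and use the $L^2(Q)$ bound for $\operatorname{div}v^k$. From (25),
$$Fb\,\sigma_k\operatorname{div}v^k\rightharpoonup\frac{2Fbt}{\pi(1+\kappa)}W_1=\alpha W_1\quad\text{in }L^2(Q).$$
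Since $M_{s_k}W\rightharpoonup0$, the first component of (24) converges to
$$A_{11}v+Fb\,\partial_1v-Fb\,\mathbf 1_Q\partial_1v=-\alpha\mathbf 1_QW_1.$$
The limit is unique, so the whole family converges:
$$C_{s_k}W\to(-\alpha\mathcal G_F\mathbf 1_QW_1,\ 0).$$
By Step 2 and collective compactness, $I+C_{s_k}$ is invertible with index $-1$ for large $k$.

*Step 4.* We fix such a $k$ and smooth the field. Write $s_k=(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ bounded and zero outside $Q$. Approximate $\vartheta$ almost everywhere by functions in $C_c^\infty(Q)$. For the corresponding smooth unit fields, $S_s$ and $M_s$ converge strongly, and $\|S_s\|\le1/2$. Hence the $C_s$ converge strongly to $C_{s_k}$, and they are collectively compact by (23). So $I+C_s$ is invertible with index $-1$ for some smooth $s$. ∎

## 4. Multiple solutions and multigrid methods

We say that $(f,F)$ has *multiplicity at least $n$* if problem (1) has at least $n$ solutions and, for all large $J$, problem (5) has $n$ solutions whose mutual distances in $V$ are bounded below independently of $J$. If this holds for every $n$, we speak of *infinite multiplicity*.

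**Theorem 4.1.** *Consider a body and a mesh family as in Section 2. There exist $F_0>0$ and $r_0>6/5$ such that the following statements hold.*

*(i) For every $F_*\in(0,F_0]$ there is a body force $f\in C^\infty(\overline\Omega)^3$ such that $(f,F_*)$ has infinite multiplicity. For each $n$, all pairs with an admissible load in some neighborhood of $(f,F_*)$ in $V'\times\mathbb R$ have multiplicity at least $n$.*

*(ii) Let $\Sigma$ be a nonempty open part of a face in $\Gamma_N$. For every $F_*\in(0,F_0]$ and every $n$, there is a surface traction $\tau\in C_c^\infty(\Sigma)^3$ such that $(\tau,F_*)$, with no body force, has multiplicity at least $n$. The same holds for all nearby pairs with an admissible load.*

*(iii) If $6/5<r<r_0$, there is a dense $G_\delta$ set of body forces $f\in L^r(\Omega)^3$ such that $(f,F)$ has infinite multiplicity for every $F\in(0,F_0]$.*

*Proof of Theorem 4.1.* We take $F_0=\min(F_1/2,F_2)$ and $r_0=6/(5-2\gamma)$. By Theorem 3.1, Theorem 2.1 applies to every $F_*\in(0,F_0]$. For fixed $F_*$, scaling gives
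$$\|f_i\|_{V'}\le Ca_i,\qquad\|f_i\|_{L^r}=C_ra_iR_i^{3/r-5/2}.\tag{26}$$

*Step 1.* We prove (i). Choose infinitely many disjoint balls accumulating at a point of $\Gamma_C$, and radii $R_i$ satisfying (18) and $\ell_i\ge\ell_0$. Choose the amplitudes successively so small that
$$\|f_i\|_{C^i}\le2^{-i},\qquad a_{i+1}\le c\,a_i/i,$$
where $c\le1/4$ is a small constant. Then $f=\sum_if_i$ is smooth.

For the first $n$ cells, take $e=0$ and $g=\sum_{l>n}f_l$. The supports are disjoint, so $\|g\|_i=0$ for $i\le n$, and $\|g\|_{V'}\le Ca_{n+1}$. If $c$ is small, (19) holds strictly at $F=F_*$ for every $n$. Remark 1 gives infinite multiplicity. Any finite number of these strict inequalities persists under small perturbations in $V'\times\mathbb R$.

*Step 2.* We prove (ii) by a Runge approximation argument. We claim that the fields $\mathcal A^{-1}\tau-e$, with $\tau\in C_c^\infty(\Sigma)^3$ and $e\in V$ vanishing on $\Gamma_C$, are dense in $V$.

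Let $y$ be $a$-orthogonal to all of them. Then $y$ solves the homogeneous Lamé system, and both its traction and its trace vanish on $\Sigma$. Its extension by zero across $\Sigma$ is locally a weak solution. Solutions are analytic and $\Omega$ is connected, so $y=0$.

With $f$ from Step 1, we can therefore write $\tau=f+g'+\mathcal Ae$ with $\|g'\|_{V'}$ as small as we wish. Theorem 2.1 applies to the first $j$ cells for all $j\le n$, with strict inequality in (19). This proves (ii).

*Step 3.* We prove (iii). Fix $n$, and let $\mathcal O_n$ be the interior of the set of $f\in L^r(\Omega)^3$ which have multiplicity at least $n$ for all $F\in[F_0/n,F_0]$. By Baire's theorem, it suffices to show that $\mathcal O_n$ is dense.

Cover $[F_0/n,F_0]$ by finitely many intervals
$$|F-F_*^{(l)}|<\frac{4^{-n}}{2n}\,c_0(F_*^{(l)}).$$
For each $l$, fix $n$ balls for cells built with the coefficient $F_*^{(l)}$, all the balls being disjoint. Since $r<r_0$, we can choose $\beta$ with $5/2-3/r<\beta<\gamma$. In every group, take $R_i=R$ and $a_i=4^{-i}R^\beta$.

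Let $f^0$ be a bounded body force, and let $f^R$ be the sum of $f^0$ and of all the cell loads. By (26), $f^R\to f^0$ in $L^r$ as $R\to0$.

Consider the first $j\le n$ cells of group $l$, and let $g$ be the remainder of $f^R$. Only $f^0$ contributes to $\|g\|_i$, and $m_i\le4R^\gamma|x-x_i|^{-\gamma}$. Hence
$$\|g\|_i\le C\|m_if^0\|_{L^{6/5}}\le CR^\gamma,\qquad\ell_i^{-\gamma}\|g\|_{V'}\le CR^\gamma.$$
Both quantities are $o(a_j)$. For $F$ in the $l$-th interval, we also have $a_1|F-F_*^{(l)}|\le c_0a_j/(2j)$.

For small $R$, conditions (18) and (19) therefore hold for all $l$, all $j\le n$ and all such $F$, with a uniform margin in (19). They remain true in an $L^r$ neighborhood of $f^R$. By Remark 1, $f^R\in\mathcal O_n$. Bounded functions are dense in $L^r$, so $\mathcal O_n$ is dense. ∎

**Corollary 1.** *Let $(f,F)$ be a pair of infinite multiplicity given by Theorem 4.1(i) or (iii). The number of solutions of (5) tends to infinity with the number $J$ of levels. In particular, there is $J_0$ such that, for $J\ge J_0$, an iteration which leaves every solution of (5) fixed is not a contraction in any metric, and does not converge to the same limit from all initial guesses.*

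*Proof of Corollary 1.* The first assertion is part of the definition of infinite multiplicity. For large $J$, such an iteration has two distinct fixed points. ∎

We close with some comments on the scope of these results. Corollary 1 applies to the classical successive approximations for the friction bound, and to Schwarz or multigrid cycles which leave the discrete solutions unchanged. For three-dimensional Coulomb friction, a convergence theorem of the type proved in [2, 3] must therefore restrict either the number of levels or the load, however small the coefficient is. The corollary does not exclude convergence to a solution which depends on the initial guess, and we give no estimate of $J_0$. It also does not concern the inequalities of [2] whose operator is a contraction uniformly in $J$.

The smooth loads in (i) and (ii) depend on the friction coefficient, and the additional solutions are obtained as weak solutions. The generic statement (iii) is proved only for $r$ near $6/5$, and we make no such claim for $L^2$ or for smooth loads. Finally, the construction in Section 3 uses both tangential components of the slip, so it says nothing about plane elasticity.

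## References

[1] P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, 1971.

[2] L. Badea, Multigrid methods for some quasi-variational inequalities, *Discrete Contin. Dyn. Syst. Ser. S* 6 (2013), 1457–1471.

[3] L. Badea and R. Krause, One- and two-level Schwarz methods for variational inequalities of the second kind and their application to frictional contact, *Numer. Math.* 120 (2012), 573–599.

[4] P. Ballard and F. Iurlano, Homogenization of friction in a 2D linearly elastic contact problem, arXiv:2110.12762.

[5] P. Ballard and F. Iurlano, Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D, arXiv:2303.16298.

[6] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[7] G. Duvaut and J.-L. Lions, *Les inéquations en mécanique et en physique*, Dunod, 1972.

[8] C. Eck, J. Jarušek and M. Krbec, *Unilateral Contact Problems: Variational Methods and Existence Theorems*, Chapman & Hall/CRC, 2005.

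[9] K. Fackeldey and R. Krause, Solving frictional contact problems with multigrid efficiency, in *Domain Decomposition Methods in Science and Engineering XVI*, Springer, 2007.

[10] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

[11] J. Haslinger, Approximation of the Signorini problem with friction, obeying the Coulomb law, *Math. Methods Appl. Sci.* 5 (1983), 422–437.

[12] R. Hassani, I. R. Ionescu and E. Oudet, Critical friction for wedged configurations, *Int. J. Solids Struct.* 44 (2007), 6187–6200.

[13] P. Hild, Non-unique slipping in the Coulomb friction model in two-dimensional linear elasticity, *Quart. J. Mech. Appl. Math.* 57 (2004), 225–235.

[14] F. Murat, L'injection du cône positif de $H^{-1}$ dans $W^{-1,q}$ est compacte pour tout $q<2$, *J. Math. Pures Appl.* 60 (1981), 309–322.

[15] F. Murat and L. Tartar, H-convergence, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997, 21–43.

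[16] J. Nečas, J. Jarušek and J. Haslinger, On the solution of the variational inequality to the Signorini problem with small friction, *Boll. Un. Mat. Ital. B* (5) 17 (1980), 796–811.

[17] Y. Renard, A uniqueness criterion for the Signorini problem with Coulomb friction, *SIAM J. Math. Anal.* 38 (2006), 452–467.
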